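\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,lmodern}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=orange]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{ex}{\textbf{Example}}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
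\renewcommand{\geq}{\geqslant}

\begin{document}
\title{\textbf{Eradication of measure-valued branching populations and optimal stopping of a tagged lineage}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At each integer date, a controller applies one of finitely many treatments to a whole branching population, which it wants to make extinct. We relate this problem on point measures to an optimal stopping problem for one tagged lineage under a schedule fixed in advance. The lineage problem defines an exponent $\lambda^*$.
We first consider trait dynamics that do not expand distances, have log-Lipschitz rates and satisfy moment bounds. If $\lambda^*<0$, fixed schedules eradicate any number $K$ of copies of the initial population with probability arbitrarily close to one. If $\lambda^*>0$, every feedback strategy succeeds with probability exponentially small in $K$, even with unlimited time.
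We then treat finitely many types with finite variances, without irreducibility or positivity assumptions. There, $\lambda^*<0$ exactly when all types can be eliminated by a finite chain of eventually periodic strikes, each driving the mean numbers of some types to zero. The optimal eradication time is then $(\kappa^{-1}+o(1))\log K$, with the same $\kappa$ with or without feedback. Both $\lambda^*$ and $\kappa$ can be computed to any accuracy from rational mean matrices.
Finally, examples show that $\lambda^*$ can be negative while the mean population explodes under every schedule, and that feedback can be decisive when distances are expanded or when $\lambda^*=0$.
\end{abstract}

\tableofcontents

\section{Introduction}

Cells that grow, divide, mutate and die form a branching population, whose state is the point measure of their traits. When traits move deterministically between events, this measure is a piecewise deterministic Markov process (PDMP) in the sense of Davis \cite{Davis}. Cloez, de Saporta and Joubaud \cite{CSJ} constructed measure-valued PDMPs and obtained the dynamic programming equations for stopping them. These equations are posed on a space of measures and are hard to use. Since many-to-one formulas express population averages through a single tagged lineage, they asked whether a lineage could also replace the population in a control problem. Their numerical example on cell division gives two different values. It leaves open what a lineage can tell us about a decision that applies to all individuals at once.

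We answer this question for the objective of extinction, where the fate of the last few individuals matters most. At each integer date a controller, who knows the entire past of the population, chooses a treatment from a finite set and applies it to everybody. This includes the choice of the best date for a final intervention, which is a stopping problem of the kind studied in \cite{CSJ}. We compare it with the following problem. Fix a schedule $u$ of $T$ treatments, follow one tagged lineage, and let $G_t$ be its weight in the many-to-one formula. For an initial population $\zeta=\sum_i\delta_{x_i}$, set
\[
W_T^\theta(\zeta)=\min_{u}\sum_i\ \min_{\tau\leq T}\EE^u_{x_i}\big[e^{-\theta\tau}G_\tau\big],
\qquad
\lambda^*(\zeta)=\inf\Big\{\theta\in\RR:\ \lim_{T\to\infty}W^\theta_T(\zeta)=0\Big\},
\]
where $\tau$ ranges over the stopping times of the lineage. In this problem the treatments are chosen blindly, and only the stopping time depends on observations. We prove three theorems.
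\begin{itemize}
\item Suppose that the trait dynamics do not expand distances, have log-Lipschitz rates and satisfy moment bounds (Assumptions \ref{ass:moment} and \ref{ass:nonexp}). This covers size-structured cell division with exponential growth and bounded log-Lipschitz rates, and every model with finitely many types and finite variances. If $\lambda^*(\zeta)<0$, fixed schedules eradicate $K\zeta$ with probability arbitrarily close to one, for every $K$. If $\lambda^*(\zeta)>0$, no feedback strategy ever eradicates $K\zeta$, except with probability exponentially small in $K$ (Theorem \ref{th:threshold}). Monitoring the population therefore does not move the eradication threshold.
\item For finitely many types with finite variances, $\kappa=-\lim T^{-1}\log W^0_T(\zeta)$ exists. When it is positive and finite, the best extinction probability for $K\zeta$ passes from $0$ to $1$ at date $(\kappa^{-1}+o(1))\log K$. Piecewise periodic schedules approach this constant, and feedback cannot improve it (Theorem \ref{th:time}).
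\item In the same setting with $d$ types, $\lambda^*<0$ is equivalent to $\kappa>0$, and to the existence of a chain of fewer than $2^d$ strikes that eliminates all types. A strike is an eventually periodic schedule under which the mean numbers of some types tend to zero (Theorem \ref{th:strikes}). For rational mean matrices, $\lambda^*$ and $\kappa$ are computable to any accuracy.
\end{itemize}
No irreducibility, positivity or eigenfunction is assumed. We show by examples that the first theorem fails for expanding dynamics, and that feedback can matter when $\lambda^*=0$.

When each individual has its own control, the branching property survives optimization and reduces the problem to one individual; see \cite{Pliska,ESY}, and \cite{KO} for stopping lines. A common control destroys this property. Common control of arbitrarily many finite-state agents that do not reproduce is studied in \cite{BDGGG,CFO}. In particular, Colcombet, Fijalkow and Ohlmann \cite{CFO} decide almost sure synchronization using minimal cuts and distance automata. Their problem depends only on which transitions are possible, whereas ours depends on growth rates. In deterministic linear models, the classical criterion is the smallest achievable growth rate of the mean, that is, the lower spectral radius \cite{GP}. Its logarithm equals $\lambda^*$ for positive matrices, but in general the two may have opposite signs. The idea of curing by successive strikes comes from oncology \cite{GZB}. Theorem \ref{th:strikes} shows that, for finitely many types, such protocols reach the threshold of all strategies. We know of no earlier characterization of this threshold.

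Several of our tools have antecedents. For one fixed schedule, a stopping time of the lineage is a cutset in the tree of trait histories, and our exponent is a weighted version of the logarithm of Lyons's branching number \cite{Lyons90}. The second moment estimate in Proposition \ref{prop:finite} is of the same kind as those of \cite{Lyons90,Lyons92}. The main additional difficulty is that the schedule is chosen while watching the population, with no time limit. Our rescaling of matrix products uses Simon's factorization theorem \cite{Simon}, following the approach of Colcombet and Daviaud \cite{CD} for tropical matrices; see also \cite{DGM}. Our lower bounds on $\lambda^*$ use a Lipschitz, non-concave variant of the antinorms of \cite{GP}.

Section \ref{sec:model} describes the controlled population. Section \ref{sec:threshold} introduces the lineage problem and identifies the threshold. Section \ref{sec:finite} deals with finitely many types, and Section \ref{sec:examples} contains the examples.

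\section{Construction of the controlled population}\label{sec:model}

\subsection{Notation}

The trait space $\XX$ is a standard Borel space, and a population is a finite point measure on $\XX$. We write $\mu f=\int f\,d\mu$ and $|\mu|=\mu(\XX)$. Kernels act on functions to their right and on measures to their left. All functions are Borel.

The set $A$ of treatments is finite. A \emph{schedule} is a finite word $u$ over $A$. Its length is $|u|$, the empty word is $\varnothing$, concatenation is written $uv$, and $u^n$ is $u$ repeated $n$ times.

\subsection{Strategies and value functions}

For $a\in A$ and $x\in\XX$ we are given the law $\PP_{a,x}$, measurable in $x$, of a random population $\xi$. It describes what one individual of trait $x$ has become after one period of treatment $a$. The mean kernels are
\[
M_af(x)=\EE_{a,x}[\xi f],\qquad M_u=M_{a_0}\cdots M_{a_{T-1}}\quad\text{for }u=a_0\cdots a_{T-1}.
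\]
A \emph{strategy} from $\zeta$ consists of a filtration $(\FF_t)_{t\in\NN}$ and adapted processes $(X_t)$ and $(\alpha_t)$, with $X_0=\zeta$ and $\alpha_t\in A$, such that the following holds. Given $\FF_t$, if $X_t=\sum_i\delta_{x_i}$, then $X_{t+1}$ is distributed as a sum of independent populations with laws $\PP_{\alpha_t,x_i}$. The filtration may contain the genealogy, everything that happened between past dates, and extra randomness. The value functions are
\[
\VV_T(\zeta)=\sup\PP(X_T=0),\qquad \VV_\infty(\zeta)=\sup\PP(X_t=0\text{ for some }t)=\lim_{T\to\infty}\VV_T(\zeta),
\]
with suprema over all strategies. We write $\VV^\circ_T$ and $\VV^\circ_\infty$ when $(\alpha_t)$ is required to be deterministic.

\begin{ex}
Let $A=\{\mathrm{wait},\mathrm{stop}\}$. Suppose that the second treatment kills an individual of trait $x$ with probability $f(x)$, and otherwise makes it immortal. Then $\VV_\infty$ is the value of stopping the untreated population at an integer date with reward $g(\sum_i\delta_{x_i})=\prod_if(x_i)$.
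\end{ex}

\begin{lem}\label{lem:submult}
For $T\in\NN\cup\{\infty\}$ one has $\VV_T(\zeta+\zeta')\leq\VV_T(\zeta)\VV_T(\zeta')$.
\end{lem}
\begin{proof}
Backward induction gives $\VV_0=\one_{\{0\}}$ and $\VV_{T+1}(\zeta)=\max_a\EE_{a,\zeta}[\VV_T(X_1)]$. For a given $a$, the descendants of $\zeta$ and $\zeta'$ are independent. The inequality follows by induction on $T$, and passes to the limit.
\end{proof}

\subsection{Assumptions}

The first assumption is in force throughout.

\begin{assu}\label{ass:moment}
There is $\sigma\geq1$ such that $\EE_{a,x}[(\xi f)^2]\leq\sigma M_af(x)$ for all $a$, $x$ and $f:\XX\to[0,1]$.
\end{assu}

Taking $f=1$ gives $M_a1\leq\sigma$. The second assumption concerns $\XX=I\times\RR^p$, where $I$ is a finite set of modes and $p\geq0$. For $r>0$ and $f\geq0$, set
\[
f^{[r]}(i,x)=\sup\{f(i,y):|y-x|<r\},\qquad h(i,x)=e^{|x|}.
\]
The function $f^{[r]}$ is lower semicontinuous, hence Borel.

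\begin{assu}\label{ass:nonexp}
The trait space is $I\times\RR^p$. There are $L\geq1$ and decompositions $M_a=\sum_{k\geq1}M_{a,k}$ into nonnegative kernels such that
\begin{enumerate}
\item[(i)] $\sum_ke^kM_{a,k}1\leq e^L$ and $M_ah\leq e^Lh$;
\item[(ii)] $(M_{a,k}f)^{[r]}\leq e^{Lkr}M_{a,k}(f^{[r]})$ for all $k\geq 1$, $r>0$ and $f:\XX\to[0,1]$.
\end{enumerate}
\end{assu}

Condition (ii) says that individuals within distance $r$ have, at comparable rates, descendants within distance $r$. The index $k$ allows the comparison to deteriorate with the number of events during a period.

If $\XX$ is finite and offspring numbers have finite variances, both assumptions hold. For the first, use $(\xi f)^2\leq\#\XX\sum_jf(j)\xi(\{j\})^2$, and note that $\xi(\{j\})$ vanishes almost surely when its mean does. For the second, take $p=0$ and $M_{a,1}=M_a$.

\subsection{Branching PDMPs and a toy example}

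Consider the following dynamics during a period with treatment $a$. The position of an individual in mode $i$ follows a continuous flow $\phi_{a,i}(x,t)$. Events of finitely many kinds $e$ occur at rates $l_{a,i,e}(x)$. At an event the individual is replaced by at most two children, whose number and modes depend only on $(a,i,e)$. Child number $c$ is placed at $g_{a,i,e,c}(x)$. Individuals evolve independently, and $\xi$ is the population at time $1$.

\begin{prop}
Suppose that all the maps $\phi_{a,i}(\cdot,t)$ and $g_{a,i,e,c}$ are $1$-Lipschitz. Suppose also that, for some $b$ and all $t\leq 1$, $x$ and $y$,
\[
|\phi_{a,i}(0,t)|\leq b,\quad |g_{a,i,e,c}(0)|\leq b,\quad \sum_el_{a,i,e}(x)\leq b,\quad l_{a,i,e}(x)\leq e^{b|x-y|}l_{a,i,e}(y).
\]
Then Assumptions \ref{ass:moment} and \ref{ass:nonexp} hold.
\end{prop}
\begin{proof}
The generation of an individual is the number of events on its ancestral line. The mean number of individuals of generation $n$ born before time $1$ is at most $(2b)^n/n!$. Let $M_{a,k}$ count the individuals of generation $k-1$ alive at time $1$. Their positions have norm at most $|x|+2kb$, so (i) holds for large $L$.

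The quantity $M_{a,k}f(i,x)$ is a sum over event kinds and child numbers, and an integral over $0<t_1<\dots<t_{k-1}<1$, of
\[
\exp\Big(-\int_0^1\bar l(x_t)\,dt\Big)\prod_{j<k}l_{e_j}(x_{t_j-})\ f(x_1).
\]
Here $(x_t)$ is the trajectory determined by these data, $\bar l$ is the total rate, and modes are omitted. Two trajectories with the same data, started from $x$ and $y$, have the same modes and stay within $|x-y|$ of each other. As $\bar l$ is $b^2$-Lipschitz, their weights differ by a factor of at most $\exp((b^2+bk)|x-y|)$. This proves (ii).

For an individual $v$ alive at time $1$, let $N_v$ be the number of individuals alive at time $1$ whose generation is at least that of $v$. For $0\leq f\leq1$ we have $(\xi f)^2\leq2\sum_vf(x_v)N_v$. Fix a genealogical label $v$ of generation $n$, and condition on its ancestral line up to time $1$. The siblings born along this line start independent branching processes. The one born at the $j$th event, if there is one, contributes at most $\sum_{m\geq n-j}(2b)^m/m!$ to the conditional mean of $N_v$. Summing over $j$, this mean is at most $1+(1+2b)e^{2b}$. Assumption \ref{ass:moment} follows with $\sigma$ equal to twice this number.
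\end{proof}

\begin{ex}
Let $x$ be the logarithm of the size of a cell and $i$ its genotype. Growth is exponential, $\phi_{a,i}(x,t)=x+r_{a,i}t$. Division occurs at rate $e^{\alpha x}\wedge l_{\max}$ and gives two cells at $x-\log2$. Deaths and mutations occur at bounded log-Lipschitz rates that depend on the treatment, and any of these may be identically zero. The proposition applies. This is the cell division model of \cite{DHKR,CSJ} with treatments added and with the division rate capped.
\end{ex}

\section{The eradication threshold}\label{sec:threshold}

\subsection{Optimal stopping of the tagged lineage}

Fix a schedule $u=a_0\cdots a_{T-1}$. The tagged lineage is the Markov chain $(\chi_t)$ whose transition kernel at date $t$ is $M_{a_t}(x,\cdot)/M_{a_t}1(x)$. It stays at $x$ if the denominator vanishes. With $G_t=\prod_{j<t}M_{a_j}1(\chi_j)$, the many-to-one formula reads $\EE^u_{\delta_x}[X_tf]=\EE^u_x[G_tf(\chi_t)]$. For $\theta\in\RR$, let
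\[
s^u_\theta(x)=\min_{0\leq\tau\leq T}\EE_x^u\big[e^{-\theta\tau}G_\tau\big],
\]
where $\tau$ is a stopping time of $\chi$. Dynamic programming gives
\begin{equation}\label{eq:dp}
s^\varnothing_\theta=1,\qquad s^{au}_\theta=1\wedge e^{-\theta}M_as^u_\theta .
\end{equation}
Only this recursion is used below. Set $W^\theta_T(\zeta)=\min_{|u|=T}\zeta s^u_\theta$. This quantity is nonincreasing in $T$ and in $\theta$, and $W_T^\theta(K\zeta)=KW_T^\theta(\zeta)$. Let $W^\theta_\infty$ be its limit as $T\to\infty$ and, for $\zeta\neq0$, let
\[
\lambda^*(\zeta)=\inf\{\theta\in\RR:\ W^\theta_\infty(\zeta)=0\}\in[-\infty,\log\sigma].
\]
We omit $\theta$ when it is zero. The exponent $\lambda^*(\zeta)$ depends only on the mean kernels and on the support of $\zeta$. Multiplying all kernels by $e^{-\theta}$, as an extra death rate $\theta$ would do, subtracts $\theta$ from it.

\subsection{Finite horizon}

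With a finite horizon there are finitely many schedules, and no regularity is needed.

\begin{prop}\label{prop:finite}
Under Assumption \ref{ass:moment}, a schedule $u$ eradicates $\zeta$ with probability at least $1-\zeta s^u$. Moreover, for every $T\in\NN$,
\[
1-W_T(\zeta)\leq\VV^\circ_T(\zeta)\leq\VV_T(\zeta)\leq(\#A)^T\exp\Big(-\frac{W_T(\zeta)}{1+\sigma T}\Big).
\]
\end{prop}
\begin{proof}
Let $q^u(x)$ be the probability that $\delta_x$ has descendants at the end of the schedule $u$. Then $q^\varnothing=1$ and $q^{au}(x)=\EE_{a,x}[1-\prod_{y\in\xi}(1-q^u(y))]$, where the product counts multiplicities. We show by induction that
\begin{equation}\label{eq:qs}
\frac{s^u}{1+\sigma|u|}\leq q^u\leq s^u .
\end{equation}
The upper bound follows from $q^{au}\leq1\wedge M_aq^u$. For the lower bound, assume $q^u\geq cs^u$ and $M_as^u(x)>0$, and put $Y=c\,\xi s^u$. The inequality $1-e^{-Y}\geq Y/(1+Y)$, the Cauchy--Schwarz inequality and Assumption \ref{ass:moment} give
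\[
q^{au}(x)\geq\EE\Big[\frac Y{1+Y}\Big]\geq\frac{(\EE Y)^2}{\EE Y+\EE Y^2}\geq\frac{M_as^u(x)}{c^{-1}+\sigma}.
\]
This proves \eqref{eq:qs}. The lower bounds in the proposition follow from $q^u\leq s^u$.

Now fix a strategy and a word $u=a_0\cdots a_{T-1}$. The process
\[
\one_{\{\alpha_j=a_j\text{ for all }j<t\}}\prod_{x\in X_t}\big(1-q^{a_t\cdots a_{T-1}}(x)\big),\qquad 0\leq t\leq T,
\]
is a supermartingale. Hence $\PP(\alpha_0\cdots\alpha_{T-1}=u,\,X_T=0)\leq\exp(-\zeta q^u)$. Sum over $u$ and use \eqref{eq:qs}.
\end{proof}

\subsection{Infinite horizon}

For a fixed population, the upper bound of Proposition \ref{prop:finite} becomes useless as $T\to\infty$. This reflects a real possibility: the controller may wait for a rare fluctuation and then exploit it (Section \ref{sec:expanding}). To exclude this, we follow the value of the lineage problem along the actual population, and bound its possible decrease for all future schedules at once.

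We first replace discounting in time by discounting in the index $k$. Under Assumption \ref{ass:nonexp}, fix $\theta>0$ and set
\[
\eta=\theta/L,\qquad\wt M_a=\sum_{k\geq1}e^{-\eta k}M_{a,k},\qquad \wt s^{\,\varnothing}=1,\qquad\wt s^{\,au}=1\wedge\wt M_a\wt s^{\,u},\qquad \wt W(\zeta)=\inf_u\zeta\wt s^{\,u}.
\]

\begin{lem}\label{lem:discount}
If $W^\theta_\infty(\zeta)>0$, then $\wt W(\zeta)>0$.
\end{lem}
\begin{proof}
We claim that $s^u_\theta\leq e^{\eta D}\wt s^{\,u}+e^{-D}$ for all $u$ and all $D\in\RR$. This is clear if $D\leq0$, and at the points where $\wt s^{\,u}=1$. In particular it holds for the empty word. Assume it for $u$, and take $x$ with $\wt s^{\,au}(x)<1$. Using it with $D+L-k$ in place of $D$, we get
\[
s^{au}_\theta(x)\leq e^{-\theta}\sum_kM_{a,k}\big(e^{\eta(D+L-k)}\wt s^{\,u}+e^{-D-L+k}\big)(x)\leq e^{\eta D}\wt s^{\,au}(x)+e^{-D},
\]
by $\eta L=\theta$ and Assumption \ref{ass:nonexp}(i). This proves the claim. Thus $W^\theta_\infty(\zeta)\leq e^{\eta D}\wt W(\zeta)+e^{-D}|\zeta|$, and we take $D$ large.
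\end{proof}

\begin{prop}\label{prop:uniform}
Under Assumptions \ref{ass:moment} and \ref{ass:nonexp}, there is a constant $C$, depending only on $\theta,\sigma,L,p$ and $\#I$, such that for all $\zeta\neq0$,
\[
\VV_\infty(\zeta)\,\wt W(\zeta)\leq C\,(1+\log\zeta h)^p .
\]
\end{prop}
\begin{proof}
Let $r=\eta/(2L)$ and $r_t=r(t+1)/(t+2)$. Since $r_t<r$, Assumption \ref{ass:nonexp}(ii) gives
\begin{equation}\label{eq:sub}
(\wt s^{\,au})^{[r_t]}\leq\sum_ke^{-\eta k+Lkr_t}M_{a,k}\big((\wt s^{\,u})^{[r_t]}\big)\leq e^{-\eta/2}M_a\big((\wt s^{\,u})^{[r_t]}\big).
\end{equation}
Let $\mathcal P_t$ be the partition of $\XX$ obtained by cutting each mode into a grid of cubes of diameter $r_{t+1}-r_t=r/((t+2)(t+3))$. For $p=0$ it is the partition into points.

Fix a strategy and a horizon $T$. Let $\mu_t=X_tM_{\alpha_t}$, which is the conditional mean of $X_{t+1}$, and set
\[
Y_t=\min_{|u|=T-t}X_t\big((\wt s^{\,u})^{[r_t]}\big),\qquad
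H_t=\Big(\sum_{B\in\mathcal P_t}\big(\sqrt{\mu_t(B)}-\sqrt{X_{t+1}(B)}\big)_+^2\Big)^{1/2}.
\]
Then $Y_0\geq\wt W(\zeta)$ and $Y_T=|X_T|$.

\emph{A pathwise inequality.} Let $u$ attain the minimum in $Y_{t+1}$. For $B\in\mathcal P_t$, put $c_B=\sup_B(\wt s^{\,u})^{[r_t]}\in[0,1]$. By the choice of the diameter, $c_B\leq(\wt s^{\,u})^{[r_{t+1}]}$ everywhere on $B$. Hence $\sum_Bc_BX_{t+1}(B)\leq Y_{t+1}$. On the other hand, using the word $\alpha_tu$ in $Y_t$ and applying \eqref{eq:sub}, we get $Y_t\leq e^{-\eta/2}\sum_Bc_B\mu_t(B)$. The triangle inequality in $\ell^2(\mathcal P_t)$ and the bound $c_B\leq1$ now give
\[
\sqrt{Y_t}\leq e^{-\eta/4}\big(\sqrt{Y_{t+1}}+H_t\big).
\]
The error $H_t$ does not involve $u$ or $T$. Iterating, we find that
\begin{equation}\label{eq:pathwise}
\sqrt{\wt W(\zeta)}\ \one_{\{X_T=0\}}\leq\sum_{t\geq0}e^{-\eta(t+1)/4}H_t .
\end{equation}

\emph{Size of the errors.} Given $\FF_t$, the variable $X_{t+1}(B)$ has mean $\mu_t(B)$. Its variance is at most $\sigma\mu_t(B)$, by independence and Assumption \ref{ass:moment}. For $m>0$ and $n\geq0$, the number $(\sqrt m-\sqrt n)_+^2$ is at most $m$ and at most $(m-n)^2/m$. Therefore
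\[
\EE[H_t^2\mid\FF_t]\leq\sum_{B\in\mathcal P_t}\sigma\wedge\mu_t(B).
\]
Let $R_t=\log\zeta h+L(t+1)$. Assumption \ref{ass:nonexp}(i) gives $\EE[\mu_th]\leq e^{R_t}$, so $\EE[\mu_t(\{|x|>R_t\})]\leq1$. At most $C_1(1+\log\zeta h)^p(t+1)^{3p}$ cells of $\mathcal P_t$ meet $\{|x|\leq R_t\}$. Thus
\[
\EE[H_t^2]\leq1+\sigma C_1(1+\log\zeta h)^p(t+1)^{3p}.
\]
Take $L^2$ norms in \eqref{eq:pathwise}. The series converges, and the resulting bound on $\wt W(\zeta)\PP(X_T=0)$ depends neither on $T$ nor on the strategy.
\end{proof}

This yields the first main result.

\begin{thm}\label{th:threshold}
Let Assumptions \ref{ass:moment} and \ref{ass:nonexp} hold, and let $\zeta\neq0$.
\begin{enumerate}
\item[(a)] If $\lambda^*(\zeta)<0$, then $\VV^\circ_\infty(K\zeta)=\VV_\infty(K\zeta)=1$ for every $K\geq1$.
\item[(b)] If $\lambda^*(\zeta)>0$, there is $c>0$ such that $\VV_\infty(K\zeta)\leq2e^{-cK}$ for every $K\geq1$.
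\end{enumerate}
\end{thm}
\begin{proof}
In case (a), $W_T(K\zeta)\to0$ and Proposition \ref{prop:finite} applies. In case (b), take $0<\theta<\lambda^*(\zeta)$. Lemma \ref{lem:discount} gives $\wt W(\zeta)>0$, and Proposition \ref{prop:uniform} gives
\[
\VV_\infty(K\zeta)\leq\frac{C(1+\log K+\log\zeta h)^p}{K\,\wt W(\zeta)}.
\]
So $\VV_\infty(K_0\zeta)\leq1/2$ for some $K_0$. By Lemma \ref{lem:submult}, $\VV_\infty(K\zeta)\leq2^{-\lfloor K/K_0\rfloor}$.
\end{proof}

\section{Optimal schedules for finitely many types}\label{sec:finite}

In this section $\XX=\{1,\dots,d\}$ and offspring numbers have finite variances. The $M_a$ are arbitrary nonnegative matrices, and measures are row vectors. We denote by $S$ the support of $\zeta\neq0$, so that $\one_S\leq\zeta\leq|\zeta|\one_S$.

Let $\|\cdot\|$ be the sum of the entries of a nonnegative matrix, which is submultiplicative, and let $\rho$ be the spectral radius. Fix an integer $\beta\geq1$ such that $\|M_a\|\leq e^\beta$ and all positive entries of the $M_a$ are at least $e^{-\beta}$. The positive entries of $M_u$ then lie in $[e^{-\beta|u|},e^{\beta|u|}]$.

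If $\one_SM_u=0$ for some word $u$, this word eradicates every $K\zeta$ almost surely, and $\lambda^*=-\infty$. We then put $\kappa=\infty$. This case can be recognized by exploring the finitely many possible supports of $\one_SM_u$. \emph{We exclude it from now on.} Every word then admits a path of positive entries starting in $S$. With \eqref{eq:dp}, this gives
\begin{equation}\label{eq:range}
e^{-\beta T}\leq W_T(\one_S)\leq d,\qquad -\beta\leq\lambda^*(\zeta)\leq\beta .
\end{equation}

\subsection{Rescaling of schedules}

Repeating a good schedule need not give a good longer one, since a type that was almost eliminated may recover before the next repetition. Instead, we show that every long schedule can be stretched or compressed to any other large length while keeping its exponential rates.

The \emph{pattern} $\pi(u)$ of a nonempty word is the Boolean matrix of the positive entries of $M_u$. The map $\pi$ is a morphism into a semigroup with $P=2^{d^2}$ elements. A shortest nonempty word with a given pattern has length at most $P$, since its nonempty prefixes have distinct patterns.

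A word is \emph{$N$-simple} if it is a concatenation of at most $N$ powers of words of length at most $N$. A nonempty word $u$ is \emph{$(\eps,N)$-scalable} if $|u|<N$, or if for every real $n\geq N$ there is a nonempty $N$-simple word $u'$ with
\begin{equation}\label{eq:scal}
\pi(u')=\pi(u),\qquad\big||u'|-n\big|\leq\eps n,\qquad M_{u'}(i,j)\leq e^{\eps n}M_u(i,j)^{n/|u|}\quad\text{for all }i,j.
\end{equation}
We then say that $u'$ is $u$ rescaled to $n$. Scalability is preserved when $\eps$ or $N$ increases. Below, ``computable'' means computable from $d$, $\beta$ and the parameters named, with tolerances taken rational.

\begin{lem}\label{lem:product}
Given $\eta\in(0,1)$ and integers $N,r$, there is a computable $N'$ with the following property. Let $u$ be a concatenation of at most $r$ nonempty words $v_k$, and suppose that each $v_k$ with $|v_k|\geq\eta|u|/r$ is $(\eta,N)$-scalable. Then $u$ is $(4\beta\eta,N')$-scalable.
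\end{lem}
\begin{proof}
Take $N'\geq r(N+P+d)/\eta$, and let $|u|,n\geq N'$. Put $n_k=n|v_k|/|u|$.

If $|v_k|\geq\eta|u|/r$, then $|v_k|,n_k\geq N$. Let $v_k'$ be $v_k$ rescaled to $n_k$, so that $M_{v'_k}(i,j)\leq e^{\eta n_k}M_{v_k}(i,j)^{n/|u|}$.

Otherwise, let $v'_k$ be a shortest nonempty word with the pattern of $v_k$. Both $|v'_k|$ and $n_k$ are at most $\eta n/r$. Hence $M_{v'_k}(i,j)\leq e^{2\beta\eta n/r}M_{v_k}(i,j)^{n/|u|}$.

The concatenation $u'$ of the $v_k'$ is $N'$-simple and has the pattern of $u$. Its length is within $2\eta n$ of $n$. An entry of a product of at most $r$ nonnegative matrices lies between its largest term and $d^r$ times this term. So
\[
M_{u'}(i,j)\leq d^re^{(1+2\beta)\eta n}M_u(i,j)^{n/|u|},
\]
and $d^r\leq e^{\eta n}$.
\end{proof}

Let $E$ be an idempotent pattern. In particular it is a transitive relation. Its \emph{classes} are the equivalence classes of the relation $E(i,j)=E(j,i)=1$ on the set $\{i:E(i,i)=1\}$. For a class $\Gamma$, write $i\leadsto\Gamma\leadsto j$ if $E(i,k)=E(k,j)=1$ for some, and hence all, $k\in\Gamma$. Let $M^\Gamma_v$ be the $\Gamma\times\Gamma$ submatrix of $M_v$. If $v$ and $v'$ have pattern $E$, then $M_v^\Gamma$ has positive entries and $M^\Gamma_{vv'}=M^\Gamma_vM^\Gamma_{v'}$. For such words we set
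\[
\ell_\Gamma(v)=|v|^{-1}\log\|M_v^\Gamma\|\in[-\beta,\beta].
\]

Call a step of a path in the graph $E$ \emph{inner} if its two ends lie in one class. By transitivity, the starting point of any other step is never visited again. So a path has at most $d$ steps that are not inner. Since $E=E^{d+1}$, it follows that $E(i,j)=1$ implies $i\leadsto\Gamma\leadsto j$ for some $\Gamma$. Moreover, if $\pi(z)=E$ and $E(i,j)=1$, then for $k\geq1$,
\begin{equation}\label{eq:power}
M_{z^k}(i,j)\leq(kd^2+1)^d\,e^{2d\beta|z|}\exp\Big(k|z|\max_{i\leadsto\Gamma\leadsto j}\ell_\Gamma(z)\Big).
\end{equation}
Indeed, there are at most $(kd^2+1)^d$ choices for the positions and ends of the steps that are not inner. Each such step has weight at most $e^{\beta|z|}$. Between them, the stretches of $t$ inner steps in $\Gamma$ have total weight at most $\|M_z^\Gamma\|^t$.

\begin{lem}\label{lem:idem}
Given $\gamma\in(0,1)$ and $N$, there is a computable $N'$ with the following property. Let $w=v_1y_1v_2\cdots y_{q-1}v_q$ with $q\geq2$, where the $v_k$ have the same idempotent pattern $E$, and each $y_k$ is empty or has pattern $E$. Suppose that $\sum_k|v_k|\leq\gamma|w|$ and that the words $B_k=v_ky_k$, $k<q$, are $(\gamma,N)$-scalable. Then $w$ is $(9\beta\gamma,N')$-scalable.
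\end{lem}
\begin{proof}
Let $\bar\ell_\Gamma$ be the average of the $\ell_\Gamma(B_k)$ with weights proportional to $|B_k|$.

\emph{A lower bound for $M_w$.} Suppose $i\leadsto\Gamma\leadsto j$. The entries of $M_{v_k}$ from $i$ to $\Gamma$, inside $\Gamma$, and from $\Gamma$ to $j$ are all at least $e^{-\beta|v_k|}$. Keeping only the paths that are in $\Gamma$ between consecutive factors, we get
\[
M_w(i,j)\geq e^{-\beta\gamma|w|}\prod_{k<q}\|M^\Gamma_{y_k}\|\geq e^{-2\beta\gamma|w|}\prod_{k<q}\|M^\Gamma_{B_k}\|.
\]
As $\sum_k|B_k|=|w|-|v_q|$, this gives
\begin{equation}\label{eq:lower}
|w|^{-1}\log M_w(i,j)\geq\bar\ell_\Gamma-3\beta\gamma .
\end{equation}

\emph{A short period.} Let $N_1=N+\lceil2d/\gamma\rceil$. Put $B'_k=B_k$ if $|B_k|<N_1$, and otherwise let $B_k'$ be $B_k$ rescaled to $N_1$. In the second case $\|M^\Gamma_{B'_k}\|\leq d^2e^{\gamma N_1}\|M_{B_k}^\Gamma\|^{N_1/|B_k|}$, and $|B'_k|$ is within $\gamma N_1$ of $N_1$. In both cases, $B_k'$ has pattern $E$ and
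\[
|B'_k|\leq2N_1,\qquad\ell_\Gamma(B'_k)\leq\ell_\Gamma(B_k)+3\beta\gamma\quad\text{for all }\Gamma.
\]
There are at most $d$ classes. By Carath\'eodory's theorem, we can choose $z_0,\dots,z_d$ among the $B'_k$, and a probability vector $(c_m)$, such that $\sum_mc_m\ell_\Gamma(z_m)\leq\bar\ell_\Gamma+3\beta\gamma$ for all $\Gamma$. Let
\[
N_2=2(d+1)N_1/\gamma,\qquad k_m=\lceil c_mN_2/|z_m|\rceil,\qquad z=z_0^{k_0}\cdots z_d^{k_d}.
\]
Rounding adds at most $\gamma N_2$ to the length, so $N_2\leq|z|\leq(1+\gamma)N_2$. By submultiplicativity,
\begin{equation}\label{eq:period}
\ell_\Gamma(z)\leq\sum_m\frac{k_m|z_m|}{|z|}\ell_\Gamma(z_m)\leq\sum_mc_m\ell_\Gamma(z_m)+2\beta\gamma\leq\bar\ell_\Gamma+5\beta\gamma .
\end{equation}

\emph{Conclusion.} Take $w'=z^k$ with $k=\lceil n/|z|\rceil$. It has pattern $E$, and its length is within $2N_2$ of $n$. If $E(i,j)=1$, then \eqref{eq:power}, \eqref{eq:lower} and \eqref{eq:period} give
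\[
\log M_{w'}(i,j)\leq\frac n{|w|}\log M_w(i,j)+8\beta\gamma n+d\log\big((n+1)d^2+1\big)+2(2d+1)\beta N_2 .
\]
Choose $N'\geq2N_2/\gamma$ so that the last two terms sum to at most $\beta\gamma n$ for all $n\geq N'$.
\end{proof}

To combine the two lemmas we use Simon's factorization theorem \cite{Simon} in the following form. Let $\UU_0=A$. Let $\UU_{n+1}$ consist of the words of $\UU_n$, the concatenations of two of them, and the concatenations of any positive number of them that all have the same idempotent image under $\pi$. The theorem states that, for a morphism $\pi$ into a semigroup with $P$ elements, $\UU_{9P}$ contains every nonempty word.

\begin{prop}\label{prop:scaling}
For every $\eps>0$ there is a computable $N$ such that all nonempty words are $(\eps,N)$-scalable.
\end{prop}
\begin{proof}
We prove this for the words of $\UU_n$ by induction on $n$. For $n=0$, take $N=2$. Assume the statement for $\UU_n$ and every tolerance. By Lemma \ref{lem:product}, it then holds for concatenations of at most $r$ words of $\UU_n$, for each fixed $r$.

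It remains to treat $u=u_1\cdots u_m$, where the $u_k\in\UU_n$ have the same idempotent pattern. We may assume $\eps<1$. Set
\[
\eta=\frac\eps{4\beta},\qquad\gamma=\frac\eta{9\beta},\qquad R=\Big\lceil\frac3{\eta\gamma}\Big\rceil .
\]
The case $m<2R$ is already covered. Otherwise, form $q=\lfloor m/R\rfloor\geq2$ consecutive groups of $R$ factors, leaving fewer than $R$ at the end. Let $v_k$ be a shortest factor in the $k$th group. Then $\sum_k|v_k|\leq|u|/R$, and we can write
\[
u=u_-\,w\,u_+,\qquad w=v_1y_1\cdots y_{q-1}v_q .
\]
Each of $u_-$, $u_+$ and $v_ky_k$ is a concatenation of at most $2R$ words of $\UU_n$. So each is empty or $(\gamma,N_0)$-scalable, with $N_0$ computable. If $|w|\geq\eta|u|/3$, then $\sum_k|v_k|\leq\gamma|w|$, and Lemma \ref{lem:idem} shows that $w$ is scalable with tolerance $\eta$ and a computable bound. Lemma \ref{lem:product} with $r=3$ completes the induction.
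\end{proof}

\subsection{The optimal eradication time}

We now transfer the rescaling from matrix products to the stopping problem. For nonempty words $u_1,\dots,u_m$, define
\[
\bb(u_1,\dots,u_m)=\max_{j_0\in S,\ j_1,\dots,j_m}\ \min_{0\leq k\leq m}\ \prod_{l=1}^kM_{u_l}(j_{l-1},j_l).
\]

\begin{lem}\label{lem:bottle}
With $u=u_1\cdots u_m$ and $\delta=\exp(-\beta\max_l|u_l|)$, one has
\[
\delta\,\bb(u_1,\dots,u_m)\leq\one_Ss^u\leq d^{m+1}\bb(u_1,\dots,u_m).
\]
\end{lem}
\begin{proof}
For all words $v$ and $y$,
\begin{equation}\label{eq:sandwich}
e^{-\beta|v|}\wedge M_vs^y\leq s^{vy}\leq1\wedge M_vs^y .
\end{equation}
Both bounds follow by induction on $|v|$. For the lower one, consider the types $j$ with $M_a(i,j)>0$. If one of them has $s^{vy}(j)\geq e^{-\beta|v|}$, then $M_as^{vy}(i)\geq e^{-\beta(|v|+1)}$. Otherwise $s^{vy}(j)\geq M_vs^y(j)$ for all of them, and $M_as^{vy}(i)\geq M_{av}s^y(i)$.

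Put $b_m=1$ and $b_{l-1}(i)=1\wedge\max_jM_{u_l}(i,j)b_l(j)$, so that $\bb=\max_Sb_0$. Backward induction with \eqref{eq:sandwich} gives $\delta b_l\leq s^{u_{l+1}\cdots u_m}\leq d^{m-l}b_l$. Take $l=0$ and sum over $S$.
\end{proof}

\begin{thm}\label{th:time}
Consider finitely many types with finite variances, and suppose that $\zeta M_u\neq0$ for all $u$. Then
\[
\kappa(\zeta)=-\lim_{T\to\infty}\frac1T\log W_T(\zeta)\in[0,\beta]
\]
exists. For rational mean matrices, it can be computed to any given accuracy. Let $c>0$.
\begin{enumerate}
\item[(a)] If $c\,\kappa(\zeta)<1$, then $\VV_{\lfloor c\log K\rfloor}(K\zeta)\to0$ as $K\to\infty$.
\item[(b)] If $c\,\kappa(\zeta)>1$, there are an integer $N$, independent of $K$, and $N$-simple schedules of length at most $c\log K$ that eradicate $K\zeta$ with probability tending to $1$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\eps\in(0,1)$. We claim that there is a computable $N$ such that, for every word $u$ of length $T\geq N$ and every real $n\geq N$, some $N$-simple word $u'$ satisfies
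\begin{equation}\label{eq:resc}
|u'|\leq(1+\eps)n,\qquad\one_Ss^{u'}\leq e^{\eps n}(\one_Ss^u)^{n/T}.
\end{equation}
Put $\eta=\eps/(4\beta)$ and $m=\lceil1/\eta\rceil$. Let $N_0$ be given by Proposition \ref{prop:scaling} for the tolerance $\eta$, and take $N\geq2mN_0+(m+1)d/\eta$. Cut $u$ into $m$ words $u_l$ with lengths in $[T/(2m),2T/m]$. Rescale $u_l$ to $n|u_l|/T$, and let $u'$ be the concatenation of the results $u_l'$. By \eqref{eq:scal},
\[
\bb(u'_1,\dots,u'_m)\leq e^{\eta n}\bb(u_1,\dots,u_m)^{n/T}.
\]
Lemma \ref{lem:bottle} then gives $\one_Ss^{u'}\leq d^{m+1}e^{(1+2\beta)\eta n}(\one_Ss^u)^{n/T}$. Since $d^{m+1}\leq e^{\eta n}$, the claim follows.

Let $\kappa_T=-T^{-1}\log W_T(\one_S)$, which is at most $\beta$ by \eqref{eq:range}. For $T,T'\geq2N$, apply \eqref{eq:resc} to an optimal word of length $T$, with $n=T'/(1+\eps)$. As $W_{T'}(\one_S)\leq\one_Ss^{u'}$, we obtain
\[
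\kappa_{T'}\geq\frac{\kappa_T-\eps}{1+\eps}\geq\kappa_T-(1+\beta)\eps .
\]
By symmetry, $(\kappa_T)$ is a Cauchy sequence with a computable modulus. Its limit is $\kappa(\zeta)$, and it lies in $[0,\beta]$ by \eqref{eq:range}. For rational matrices, $W_T(\one_S)$ is computed exactly from \eqref{eq:dp}.

In case (a), $W_{\lfloor c\log K\rfloor}(K\zeta)=K^{1-c\kappa+o(1)}$. This dominates $(\log K)^2$, so the upper bound of Proposition \ref{prop:finite} tends to zero.

In case (b), choose $\eps$ and then $T\geq N$ such that $c(\kappa_T-\eps)>1+\eps$. Apply \eqref{eq:resc} to an optimal word of length $T$, with $n=c\log K/(1+\eps)$. Then $K\zeta s^{u'}\leq K|\zeta|e^{-n(\kappa_T-\eps)}\to0$, and Proposition \ref{prop:finite} applies again.
\end{proof}

\subsection{Characterization of the threshold by strikes}

For sets of types $U$ and $U'$, write $U\to U'$ if there are a word $z$ and a nonempty word $w$ such that
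\[
\lim_{n\to\infty}(\one_UM_zM_w^n)(j)=0\quad\text{for every }j\notin U'.
\]
We call $(z,w)$ a \emph{strike}. Nothing is required of the types in $U'$, which may grow exponentially during the strike. A \emph{chain} from $U$ is a sequence $U=U_0\to U_1\to\dots\to U_m=\emptyset$, with $m=0$ allowed if $U=\emptyset$. By removing repeated sets, we may always assume $m<2^d$.

The next lemma provides finite certificates for lower bounds on $\lambda^*$. Given a nonempty family $\LL$ of nonempty sets of types, define
\[
\Psi(x)=\max_{U\in\LL}\min_{i\in U}x_i\quad(x\in\RR_+^d),\qquad\psi(u)=\min_{U\in\LL}\Psi(\one_UM_u).
\]
The function $\Psi$ is nondecreasing and positively homogeneous, and $\Psi(x+y)\leq\Psi(x)+|y|$. Since $x\geq\Psi(x)\one_U$ for some $U\in\LL$, we have
\begin{equation}\label{eq:super}
\Psi(xM_u)\geq\Psi(x)\psi(u),\qquad\psi(uv)\geq\psi(u)\psi(v).
\end{equation}

\begin{lem}\label{lem:cert}
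Suppose that $S\in\LL$, that $\psi(a)>0$ for all $a\in A$, and that for some $N\geq1$ all words $u$ of length $N$ satisfy $\psi(u)\geq e^{\theta N}$. Then $\lambda^*(\zeta)\geq\theta$.
\end{lem}
\begin{proof}
Let $\Phi(x)=\inf_ve^{-\theta|v|}\Psi(xM_v)$, where $v$ ranges over all words. Then $\Phi(x)\leq\Phi(e^{-\theta}xM_a)$ for every $a$. By \eqref{eq:super}, appending $N$ letters to $v$ cannot decrease the expression, so the infimum is a minimum over $|v|<N$. It follows that $\Phi(\one_S)>0$, and that $\Phi(x+y)\leq\Phi(x)+C|y|$ for some constant $C>0$.

We prove by induction on $u$ that $\Phi(x)\leq C\,xs^u_\theta$ for all $x\in\RR_+^d$. For the empty word this follows from $\Phi(0)=0$. For $au$, write $x=x'+x''$, where $x''$ is the restriction of $x$ to the stopping region $\{s^{au}_\theta=1\}$. Then
\[
\Phi(x)\leq\Phi(e^{-\theta}x'M_a)+C|x''|\leq Ce^{-\theta}x'M_as^u_\theta+C|x''|=C\,xs^{au}_\theta .
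\]
Hence $W^\theta_\infty(\zeta)\geq\Phi(\one_S)/C>0$.
\end{proof}

\begin{lem}\label{lem:nochain}
Suppose that there is no chain from $S$, and let $\LL$ be the family of all sets from which there is no chain. Then the hypotheses of Lemma \ref{lem:cert} hold for every $\theta<0$.
\end{lem}
\begin{proof}
Let $U\in\LL$ and $a\in A$. The support of $\one_UM_a$ is nonempty, for otherwise $(a,a)$ would be a strike from $U$ to $\emptyset$. A chain from this support would give a chain from $U$, by putting $a$ at the start of the first strike. So the support belongs to $\LL$, and $\psi(a)>0$.

Next we show that, for every nonempty word $w$,
\begin{equation}\label{eq:periodic}
\inf_{n\geq0}\psi(w^n)>0 .
\end{equation}
Some power $v=w^q$ has an idempotent pattern. Consider two types $i,j$. If $i\leadsto\Gamma\leadsto j$ for a class with $\rho(M_v^\Gamma)\geq1$, then for $n\geq2$,
\[
M_v^n(i,j)\geq e^{-2\beta|v|}\|(M^\Gamma_v)^{n-2}\|\geq e^{-2\beta|v|}.
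\]
Otherwise, the submatrix of $M_v$ on the types that lie on paths from $i$ to $j$ is block triangular with spectral radius below $1$, and $M_v^n(i,j)\to0$. For $U\in\LL$, let $U'$ be the set of $j$ for which the first case occurs with some $i\in U$. Then $U\to U'$, so $U'\in\LL$. Hence $\psi(v^n)\geq e^{-2\beta|v|}$ for $n\geq2$. Together with \eqref{eq:super} and $\psi(w)>0$, this proves \eqref{eq:periodic}.

Let $\eps=-\theta$, and take $N$ from Proposition \ref{prop:scaling}. By \eqref{eq:super} and \eqref{eq:periodic}, there is $c>0$ such that $\psi\geq c$ on all $N$-simple words. Let $|u|=N$, and let $u'$ be $u$ rescaled to $n$. By \eqref{eq:scal},
\[
(\one_UM_{u'})(j)\leq d\,e^{\eps n}\big((\one_UM_u)(j)\big)^{n/N}\quad\text{for all }U\text{ and }j.
\]
Since $\psi$ is built from maxima and minima, $c\leq\psi(u')\leq d\,e^{\eps n}\psi(u)^{n/N}$. Letting $n\to\infty$ gives $\psi(u)\geq e^{-\eps N}$.
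\end{proof}

\begin{thm}\label{th:strikes}
Consider $d$ types with finite variances, and suppose that $\zeta M_u\neq0$ for all $u$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\lambda^*(\zeta)<0$;
\item[(ii)] $\kappa(\zeta)>0$;
\item[(iii)] there is a chain of $m<2^d$ strikes $(z_l,w_l)$ from the support of $\zeta$.
\end{enumerate}
For any such chain there are integers $D_1,\dots,D_m$ such that the schedule
\[
z_1w_1^{D_1n}\cdots z_mw_m^{D_mn},\qquad n=\lceil2\log K\rceil,
\]
eradicates $K\zeta$ with probability $1-O(1/K)$. For rational mean matrices, $\lambda^*(\zeta)$ can be computed to any given accuracy.
\end{thm}
\begin{proof}
Lemmas \ref{lem:cert} and \ref{lem:nochain} show that (i) implies (iii). For $\theta<0$, \eqref{eq:dp} gives $W^\theta_T\leq e^{-\theta T}W_T$. So $\lambda^*\leq-\kappa$ when $\kappa>0$, and (ii) implies (i).

Assume (iii). Going backwards along the chain, we construct for each of its sets $U$ words $u_n$ of the displayed form with $\one_Us^{u_n}=O(e^{-n})$. For $U=\emptyset$, take the empty word. Suppose that $u_n$ has been constructed for $U'$, and that $(z,w)$ is a strike from $U$ to $U'$. A linear recurrence sequence that tends to zero does so exponentially fast. So there are $c,C>0$ such that, by \eqref{eq:sandwich},
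\[
\one_Us^{zw^ky}\leq\one_UM_zM_w^ks^y\leq Ce^{-ck}+Ce^{\beta|w|k}\,\one_{U'}s^y
\]
for all $k$ and all words $y$. Take $k=Dn$ and $y=u_{D'n}$, with integers $D\geq1/c$ and $D'\geq\beta|w|D+1$. The right side is $O(e^{-n})$, as required. For $U=S$ we obtain words of length $O(n)$ with $\zeta s^{u_n}=O(e^{-n})$. This proves (ii), and Proposition \ref{prop:finite} gives the probability $1-O(1/K)$.

Now let the matrices be rational, and let $0<q_1<q_2$ be rational. The equivalence just proved concerns only nonnegative matrices. It therefore applies to the matrices $M_a/q_2$, whose exponent is $\lambda^*-\log q_2$. Run two searches in parallel.

The first approximates the constant $\kappa$ of the matrices $M_a/q_2$, and halts once it is seen to be positive. It halts exactly when $\lambda^*<\log q_2$.

The second enumerates the pairs $(\LL,N)$, and tests the hypotheses of Lemma \ref{lem:cert} for the matrices $M_a$ with $e^\theta=q_1$. Each test is a finite rational computation, and a success proves $\lambda^*\geq\log q_1$. If $\lambda^*\geq\log q_2$, the matrices $M_a/q_2$ admit no chain from $S$. Lemma \ref{lem:nochain}, applied to them with $\theta=\log(q_1/q_2)$, shows that this search halts.

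So one of the searches always halts, and proves either $\lambda^*<\log q_2$ or $\lambda^*\geq\log q_1$. Starting from \eqref{eq:range}, repeated trisection locates $e^{\lambda^*}$, and hence $\lambda^*$, to any accuracy.
\end{proof}

In particular, $\lambda^*(\zeta)$ is the infimum of the numbers $\theta$ for which the matrices $e^{-\theta}M_a$ admit a chain from $S$.

\section{Comparison between the mean, the lineage and the population}\label{sec:examples}

\subsection{The mean growth rate can have the wrong sign}

For finitely many types, the lower spectral radius is $\check\rho=\inf_w\rho(M_w)^{1/|w|}$. Since $s^u_\theta\leq e^{-\theta|u|}M_u1$, we always have $\lambda^*\leq\log\check\rho$. If all the $M_a$ have positive entries, a strike $(z,w)$ from a nonempty set to $\emptyset$ requires $\rho(M_w)<1$. Theorem \ref{th:strikes}, applied to the matrices $e^{-\theta}M_a$, then gives $\lambda^*=\log\check\rho$.

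Now take two types and two drugs, with $\zeta=\delta_1+\delta_2$ and
\[
M_1=\begin{pmatrix}1/2&0\\0&4\end{pmatrix},\qquad M_2=\begin{pmatrix}4&0\\0&1/2\end{pmatrix}.
\]
After $t$ steps of any schedule, the product of the two mean numbers is $2^t$. So the mean population explodes under every schedule, and $\check\rho=\sqrt2$. Every periodic schedule leaves one type supercritical.

However, $\lambda^*=-\log2$. Indeed, $s^u_\theta=1$ when $e^\theta\leq1/2$, while for $e^\theta>1/2$ the matrices $e^{-\theta}M_a$ admit the chain $\{1,2\}\to\{2\}\to\emptyset$.

Here $s^u(i)$ is the smallest value taken by the mean number of type $i$ along $u$. Bringing one mean down to $2^{-n}$ takes at least $n$ steps. At that date the other mean is at least $2^{2n}$, and needs at least $3n$ more steps to reach $2^{-n}$. The word $1^n2^{3n}$ achieves both bounds. Thus $\kappa=(\log2)/4$, and the optimal eradication time is $(4+o(1))\log_2K$, with or without feedback.

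\subsection{Expanding dynamics}\label{sec:expanding}

We show that Theorem \ref{th:threshold}(b) fails if distances may be doubled. Take $\XX=\{0,1,2\}\times\RR$ and $A=\{\mathrm{wait},\mathrm{stop}\}$. Let $F(x)=2\,\mathrm{dist}(x,\mathbb Z)$ be the tent map, and let $m(x)=1-\frac12\cos\pi x$.
\begin{itemize}
\item An individual in mode $0$ has one child, in mode $1$, at a uniform position in $[0,1]$.
\item An individual at $(1,x)$ has two children. They are at $(1,F(x))$ under ``wait'' and at $(2,x)$ under ``stop''.
\item An individual at $(2,x)$ has two children at $(2,x)$ with probability $m(x)/2$, and none otherwise.
\end{itemize}
All our assumptions hold, except that the right side of Assumption \ref{ass:nonexp}(ii) needs $f^{[2r]}$ in place of $f^{[r]}$.

Let $\zeta=\delta_{(0,0)}$ and $e^\theta=5/4$. Since $m\geq5/4$ on $[2/3,1]$, we have $s^u_\theta(1,x)=1$ if $u$ contains no ``stop'', or if the first one comes after $n$ waits and $F^n(x)\in[2/3,1]$. The map $F$ preserves Lebesgue measure on $[0,1]$, so $W^\theta_\infty(\zeta)\geq\frac45\cdot\frac13$. Hence $\lambda^*(\zeta)\geq\log(5/4)>0$.

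On the other hand, for uniform $x$ the events $\{F^n(x)<1/2\}$, $n\geq0$, are independent and have probability $1/2$. Starting from $K\zeta$, the controller can therefore wait until all $K$ families lie in $[0,1/2)$, and then stop. All families become subcritical, so $\VV_\infty(K\zeta)=1$ for every $K$.

\subsection{The critical case}

Feedback can also be decisive when $\lambda^*=0$, as in the examples of \cite{CFO}. Take three types. Under ``wait'', an individual of type $1$ or $2$ has one child, of uniform type in $\{1,2\}$. The treatment ``stop'' kills type $1$ and turns type $2$ into type $3$. Type $3$ always has one child of type $3$. Then $W_\infty(\delta_2)=1/2$, and $W^\theta_\infty(\delta_2)=0$ for $\theta>0$. So $\lambda^*(\delta_2)=0$, while $\VV_\infty(K\delta_2)=1$ and $\VV^\circ_\infty(K\delta_2)=2^{-K}$.

A second example shows that the order $T^2$ at which the upper bound of Proposition \ref{prop:finite} becomes effective cannot be lowered. Take two types. Treatment $a\in\{1,2\}$ gives each individual of type $a$ two children with independent uniform types, and kills the other individuals. For $\zeta=K(\delta_1+\delta_2)$ we have $W_T(\zeta)=K$ for all $T\geq1$.

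Let the controller always spare the rarer type. From date $1$ on, the total size moves from $n$ to $n-|\Sigma_n|$, where $\Sigma_n$ is a sum of $n$ independent symmetric signs. H\"older's inequality gives $\EE|\Sigma_n|\geq\sqrt{n/3}$. So the square root of the size decreases on average by at least $1/(2\sqrt3)$ at each step before extinction. The mean extinction date is at most $1+5\sqrt K$, and $\VV_T(\zeta)\geq1/2$ as soon as $T\geq2+10\sqrt K$.

\medskip
We do not classify the critical case. Our results also do not cover treatments that change between the decision dates, or the uncapped division rate of \cite{CSJ}. The algorithms of Section \ref{sec:finite} terminate but are very slow, and finding efficient ones remains open.

\end{document}
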